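# ALMOST-SURE ACTION GAPS AND EXACT FINITE MEMORY IN POMDPS WITH SUBCRITICAL BELIEF BRANCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for distributional value iteration in world models assume a uniform action gap. Under partial observability this is a condition on infinitely many beliefs, and it is unclear whether it is typical. We study the gap along optimal trajectories in finite discounted POMDPs with positive transition matrices. We define a branching rate $\kappa$ that compares observation branching with filter contraction. If $\kappa<1$, then for every reward and discount, the support penalty of almost every behavior policy with a sufficiently long finite window produces a uniform gap. The optimal policy of the penalized problem then has a finite window, and every sufficiently accurate world model recovers it exactly. For binary symmetric hidden chains, $\kappa<1$ is also necessary for this conclusion. When each observation either reveals the state or is blank, no penalty is needed: the gap is positive for almost every choice of transitions, rewards and discount. In particular, almost every unobservable MDP has an eventually periodic optimal plan. In contrast, an open set of noisy two-state POMDPs has zero gap, and almost none of its members has an optimal finite-state controller.

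## 1 INTRODUCTION

World models let an agent plan over beliefs without further interaction (Kaelbling et al., 1998). Offline Distributional World model Value Iteration (ODWVI; Anonymous, 2026) propagates return distributions through such a model and penalizes actions with weak behavior support. Its convergence and error guarantees for control assume that the best action beats the second best by a fixed margin at every belief.

On the whole belief simplex, this assumption is very restrictive. Action values are continuous and the simplex is connected, so one action would have to be optimal everywhere. The useful version asks for a gap only at beliefs that the optimal policy visits. When the filter forgets its prior, even this version forces an *exactly* optimal policy to have finite memory. It is therefore tied to a question going back to Sondik (1978): *Do typical POMDPs have an action gap and an exactly optimal finite controller?*

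Two obstacles arise. Visited beliefs can accumulate at ties even when none of them is a tie. They also depend on the optimal policy, which changes with the parameters, and a union bound over all action sequences is too expensive. We show that for typical parameters, optimal actions add almost no entropy to the visited histories. For POMDPs with positive transition matrices, our contributions are:

- When $\kappa<1$, we prove that almost every support shift of sufficiently high order yields a uniform gap. The numbers of states and actions, the reward and the discount are arbitrary (Theorem 1).
- For sensors that either reveal the state or show nothing, we prove the same for almost every unshifted model. This includes unobservable MDPs and MDPs with costly inspections (Theorem 2).
- We show that the condition $\kappa<1$ cannot be relaxed to $\kappa\le1$, and that exact finite memory fails on a set of POMDPs of positive measure (Theorem 3).

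## 2 RELATED WORK

**DistRL** Distributional control need not converge when optimal actions tie (Bellemare et al., 2023). Preuett et al. (2026) extend distributional value iteration to POMDPs, and Anonymous (2026) treats learned models under uniform gaps. Farahmand (2011) derives fast rates from assumed gap conditions. Here the gap is a conclusion.

**Finite Memory** Sondik (1978) introduced finitely transient policies, whose values are piecewise linear. Filter stability makes finite windows *approximately* optimal (Kara & Yüksel, 2022; Golowich et al., 2022; Jordan & Kamgarpour, 2026), and Kutay et al. (2026) give lower bounds on the loss from limited memory. The exact discounted threshold problem is undecidable in general, even without observations (Madani et al., 2003). We are not aware of an earlier almost-everywhere theorem on exact finite memory for controlled chains with arbitrarily many hidden states. The boundary in Theorem 3(a) is known from binary filtering, where it determines whether the last observation is an optimal state estimate (Ordentlich & Weissman, 2006, following Drake).

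**Ergodic Optimization** Hunt & Ott (1996) conjectured that optimal orbits of chaotic systems are typically periodic. Contreras (2016) proved this for topologically generic Lipschitz objectives over expanding maps, and Gao et al. (2025) obtained typicality for expanding circle maps. Bochi & Rams (2016) proved zero entropy for optimal products of dominated $2\times2$ matrices under a non-overlap condition. Theorem 2 uses only the model's own finitely many parameters, in any dimension, and permits overlaps.

We borrow three ideas. Counting itineraries before excluding parameters is used for piecewise contractions (Nogueira et al., 2018). Our bound for a single tie is an isolation argument (Mulmuley et al., 1987). Exponential separation in analytic families follows Hochman (2014).

## 3 SETTING

### 3.1 PARTIALLY OBSERVABLE MARKOV DECISION PROCESS

There are $S\ge2$ hidden states, an action set $\mathcal A$ of size $A\ge2$, a finite observation set $\mathcal O$, and a discount $\gamma\in(0,1)$. Action $a$ has transition matrix $T_a$, sensor $\Omega(o\mid s',a)$ and mean reward vector $r_a\in\mathbb R^S$. Policies see past actions and observations. Any reward that the agent sees is part of the observation. Beliefs are row vectors in the simplex $\Delta$, and the initial belief $b_0$ is fixed.

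**Assumption 1** (Positive transitions). *Every entry of every $T_a$ is positive.*

This assumption holds throughout. A *letter* is a pair $x=(a,o)$ for which $M_x=T_a\operatorname{diag}\Omega(o\mid\cdot,a)$ is nonzero. Let $\Gamma$ be the set of letters. Given its action, each letter has positive probability from every belief. For a word $w$, let $M_w$ be the corresponding product, and set

$$\tau_w(b)=\frac{bM_w}{bM_w\mathbf 1},\qquad D(w)=\operatorname{diam}_{\ell_1}\tau_w(\Delta).$$

Each $\tau_w$ is Lipschitz. A positive matrix has an image of finite diameter in Hilbert's projective metric and strictly contracts that metric (Birkhoff, 1957). Diagonal scaling does not expand it. Hence there are $C_0$ and $\rho\in(0,1)$, computable from $T$, with

$$D(w)\le C_0\rho^{|w|}.\tag{1}$$

### 3.2 SUPPORT-DEPENDENT SHIFT

The *window* $u\in\Gamma^m$ holds the last $m$ letters and starts at a fixed word $u_0$. A *behavior policy of order $m$* assigns a positive probability $\pi_\beta(a\mid u)$ to every action. As in ODWVI, the planner subtracts

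$$c(u,a)=f\big(\pi_\beta(a\mid u)\big)$$

from the reward. We assume that $f$ is continuously differentiable on $(0,1)$ with $f'<0$. An example is $f(p)=-\lambda\log(p+\epsilon)$ for any $\lambda>0$ and $\epsilon\ge0$. The *unshifted* problem has $c=0$ and no window.

Let $Q^*(b,u,a)$ be the optimal action value. It is a supremum of uniformly bounded linear functions of $b$. It is therefore $\Lambda$-Lipschitz in $b$, with $\Lambda$ locally uniform in the parameters.

### 3.3 CLOSED-LOOP ACTION GAP

Let $g(b,u)$ be the largest entry of $Q^*(b,u,\cdot)$ minus the second largest. A *tie* is a state with $g=0$. A path is *optimal* if each of its actions maximizes $Q^*$. Let $\mathcal R$ be the set of states on optimal paths from $(b_0,u_0)$, and define

$$g_*=\inf_{(b,u)\in\mathcal R}g(b,u).$$

### 3.4 BRANCHING RATE

A decision tree $\sigma$ chooses one action after each word. Let $W_n(\sigma)$ be the words of length $n$ consistent with it. Define

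$$\kappa_n=\max_\sigma\sum_{w\in W_n(\sigma)}D(w),\qquad\kappa=\limsup_{n\to\infty}\kappa_n^{1/n}.$$

The dynamics are *subcritical* if $\kappa<1$. The sum branches over observations only, so $\kappa\le|\mathcal O|\rho$ for any number of actions. In particular, the beliefs reachable under all policies together may fill an open set even when $\kappa<1$.

## 4 DISTRIBUTIONAL PLANNING UNDER A CLOSED-LOOP GAP

We first record what a positive gap provides. Return laws refer to the MDP on states $(b,u)$, with any uniformly bounded reward law of mean $br_a-c(u,a)$, drawn jointly with the observation.

**Proposition 1.** *Consequences of a Gap. Suppose $g_*>0$.*

1. *For some $n$, the unique optimal action along optimal paths is a function of the last $n$ letters, or of the whole history if it is shorter. An algorithm that can read the parameters to any precision finds this rule and halts.*
2. *From any uniformly bounded initialization, distributional value iteration converges to the optimal return law at rate $O(\gamma^k)$ in $W_p$, uniformly on $\mathcal R$, for every $p\in[1,\infty)$.*
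3. *There is $\epsilon_0>0$ with the following property. Suppose a world model predicts the mean reward and the next-letter law within $\epsilon_0$ after every history and action, the latter in total variation. Then its optimal policy under the same shift is exactly optimal in the true problem.*

Part 3 places no restriction on the latent representation of the world model. These implications are elementary. The work lies in proving $g_*>0$.

## 5 ACTION GAPS UNDER SUPPORT SHIFTS

**Theorem 1.** *Almost-Sure Gap Under a Support Shift. Suppose $\kappa<1$, and fix any rewards, discount and penalty function $f$. Let $L$ be a positive integer with*

$$\gamma^L\Big(\frac8{1-\gamma}\Big)^{S+1}\le1,\qquad(1+LA)^{S/L}\kappa<1.\tag{2}$$

*For every $m\ge5L$, Lebesgue-almost every behavior policy of order $m$ gives $g_*>0$.*

Every sufficiently large $L$ satisfies (2). The shift may be arbitrarily weak, and $L$ does not depend on its strength.

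A belief has only $S-1$ degrees of freedom. For a typical shift it therefore cannot produce $S$ ties in $L$ steps, except at nearly repeating histories, which we handle separately. All nearby optimal policies then follow one default rule with rare exceptions. Their visited beliefs can be covered by sets of arbitrarily small total diameter, and a typical decision boundary misses these sets.

## 6 ACTION GAPS WITHOUT A SHIFT

Without a shift, the number of parameters is fixed, and different ties can no longer be perturbed separately.

### 6.1 REVEAL-OR-BLANK SENSORS

Fix probabilities $e(s)\in[0,1)$ and a nonempty set $\mathcal A_0\subseteq\mathcal A$. After an action in $\mathcal A_0$, the new state $s$ is displayed with probability $e(s)$, and otherwise the observation is blank. The remaining actions are *inspections*, which always display the new state. Nothing else is observed. The case $e=0$, $\mathcal A_0=\mathcal A$ is an *unobservable MDP*.

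These models are subcritical, because only the all-blank word of a decision tree can have $D(w)>0$.

**Theorem 2.** *Almost-Sure Gap for Reveal-or-Blank Sensors. Fix $S$, $A$, $b_0$ and a reveal-or-blank sensor. For Lebesgue-almost every choice of stochastic matrices $(T_a)$, rewards $(r_a)$ and discount $\gamma\in(0,1)$, the unshifted problem has $g_*>0$. In particular, almost every unobservable MDP has a unique optimal action sequence, and this sequence is eventually periodic.*

If optimal action sequences had positive entropy, many of them would share a long past and a long future while differing in between. They would then be tied to very high precision. We eliminate the shared past and future by linear algebra. What remains is a nonzero polynomial in $\gamma$ that is smaller than a typical discount allows.

Exceptions do exist. Take three unobserved states and two actions with the same positive circulant transition matrix. Let its complex eigenvalues have arguments $\pm\varphi$ with $\varphi/\pi$ irrational. Let $r_0=0$, let $r_1\ne0$ have zero sum, and let $b_0$ be nonuniform. The optimal action follows the sign of $\cos(t\varphi+\psi)$ for some $\psi$, which is not eventually periodic.

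### 6.2 TWO HIDDEN STATES

For arbitrary sensors we obtain a narrower unshifted result.

**Proposition 2.** *Two-State Gap. If $S=2$, $\gamma<1/2$ and $\kappa<1$, then the unshifted problem has $g_*>0$ for almost every reward.*

## 7 SHARPNESS AND DISCUSSION

### 7.1 FAILURE OF THE GAP

In the *binary symmetric model*, a hidden bit flips with probability $q\in(0,\frac12)$ and is observed with error probability $\nu\in(0,\frac12)$. Its two actions affect only the reward.

**Theorem 3.** *Sharpness.*

*(a) In the binary symmetric model, $\kappa<1$ if $q>\nu(1-\nu)$, and $\kappa=1$ if $q=\nu(1-\nu)$. If $q\le\nu(1-\nu)$, there are rewards such that, for every $m\ge1$, a nonempty open set of behavior policies of order $m$ has $g_*=0$.*

*(b) Among unshifted POMDPs with two states, two actions and two observations, there is a nonempty open set of parameters $(T,\Omega,r,\gamma,b_0)$ on which $g_*=0$. Almost every member of this set has no optimal finite-state controller.*

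### 7.2 DISCUSSION

Theorem 3(b) shows that a uniform gap cannot be justified by genericity alone. Theorems 1 and 2 identify regimes in which it can.

Several questions remain open. We do not prove that almost every subcritical POMDP with a general noisy sensor has a gap without a shift. Theorem 1 concerns finite-window behavior policies, not a fixed neural parametrization. Necessity of $\kappa<1$ is shown only for the binary symmetric family. Finally, we give no uniform bound on the gap or on the optimal window length.

## 8 CONCLUSION

With positive transitions and subcritical branching, almost every support shift of high enough order produces a closed-loop action gap. For reveal-or-blank sensors, almost every model already has one. In both cases an exactly optimal policy has finite memory and survives small world-model errors.

## A ADDITIONAL THEORETICAL RESULTS

### A.1 WINDOWS

Let $m\ge5L$. Call $u=u_1\cdots u_m$ *cyclic* if it has a period $p\le2L$. Its *predicted letter* is $u_{m+1-p}$. This does not depend on $p$, since for two such periods $u_{m+1-p}=u_{m+1-p-p'}=u_{m+1-p'}$.

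**Lemma 1.** *Short Returns. (i) If a path starts at window $u$ and returns to it within $2L$ steps, then $u$ is cyclic and the path begins with its predicted letter. (ii) If a cyclic window is followed by an unpredicted letter, none of the next $L$ windows is cyclic.*

*Proof.* (i) Suppose the last $m$ letters of $uw$ equal $u$, where $|w|=p\le2L$. Then $u$ has period $p$, and $w$ begins with $u_{m+1-p}$.

(ii) Let $x_{t-m}\cdots x_{t-1}$ have period $p\le2L$. Suppose one of the next $L$ windows has period $p'\le2L$. That window contains positions $t-4L,\dots,t$. Hence $x_t=x_{t-p'}=x_{t-p'-p}=x_{t-p}$, which is the predicted letter. □

### A.2 SMALL VALUES OF POWER SERIES

**Lemma 2.** *Sublevel Bound. Let $\mathcal F$ be a family of real power series, uniformly bounded on compact subsets of the complex unit disc. Suppose each has a coefficient of order at most $k$ and modulus at least $c_0>0$. For each $\gamma_0<1$ there are $C$ and $\theta\in(0,1]$ such that*

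$$\operatorname{Leb}\{\gamma\in[0,\gamma_0]:|F(\gamma)|\le\delta\}\le C\delta^\theta\qquad(F\in\mathcal F,\ \delta>0).$$

*Proof.* By Montel's theorem the closure of $\mathcal F$ is compact, and it does not contain the zero function. By compactness there are $J\ge1$ and $c_1>0$ with $\max_{j\le J}|F^{(j)}(\gamma)|\ge c_1$ for all $F\in\mathcal F$ and $\gamma\in[0,\gamma_0]$.

Derivatives up to order $J+1$ are uniformly bounded. So $[0,\gamma_0]$ splits into boundedly many intervals, on each of which $|F^{(j)}|\ge c_1/2$ for one $j\le J$. For $j=0$ the sublevel set is empty when $\delta<c_1/2$. For $j\ge1$ it has length at most $C_j(\delta/c_1)^{1/j}$, by the one-dimensional sublevel estimate (Carbery et al., 1999). □

## B PROOFS

Constants $C$ may change from line to line. The quantity $g_*$ is Borel in the parameters, being an infimum over countably many histories. This justifies the uses of Fubini's theorem for $\{g_*=0\}$.

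### B.1 PROOF OF PROPOSITION 1

*Part 1.* For $n>m$, use finite-horizon planning to compute $Q^*$ within $1/n$ after every history of length at most $n$. By (1), the value computed for the last $n$ letters approximates $Q^*$ after any history within $e_n=1/n+\Lambda C_0\rho^n$.

Take the greedy rule for these estimates. Halt if the estimated gap exceeds $2e_n$ at each of the finitely many words that this rule can reach. If the test passes, every action of the rule is optimal. If $4e_n<g_*$, induction on time shows that the rule follows optimal paths and that the test passes.

*Part 2.* We restrict the argument of Anonymous (2026, Proposition 1) to $\mathcal R$. The means follow scalar value iteration, so eventually every action value has error below $g_*/2$. From then on, backups on $\mathcal R$ use the optimal action and refer only to states in $\mathcal R$. They apply a fixed-policy operator, which is a $\gamma$-contraction in the supremum $W_p$ metric.

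*Part 3.* View both models as MDPs on histories, and let $V^*=\max_aQ^*$. Bellman contraction bounds the difference of their optimal action values by $\epsilon_0(1+2\|V^*\|_\infty)/(1-\gamma)$. Choose $\epsilon_0$ to make this smaller than $g_*/2$. The optimal actions then agree along every optimal path. □

### B.2 PROOF OF THEOREM 1

It suffices to work in a closed ball of strictly positive behavior policies, since the interiors of countably many such balls cover them all. On the ball, $|f'|$ is bounded above and away from zero. Put $\chi=8/(1-\gamma)$ and $\zeta=\gamma^L/(1-\gamma)$. By (2),

$$2\zeta\chi^S\le\tfrac14,\qquad2\zeta\le\tfrac12(1-\gamma).$$

**Step 1: one near-tie is unlikely.** We claim that, uniformly in $(b,u)$,

$$\operatorname{Leb}\{\pi_\beta:g(b,u)\le\delta\}\le C\delta.\tag{3}$$

Take two distinct actions. Label them $a,a'$ so that $a'$ is not the action of the predicted letter of $u$, if there is one. A *transfer* moves probability from $\pi_\beta(a'\mid u)$ to $\pi_\beta(a\mid u)$. It raises the reward of $(u,a)$ by some $\xi^+\ge0$ and lowers that of $(u,a')$ by some $\xi^-\ge0$. Its size $\xi=\xi^++\xi^-$ is comparable to the probability moved.

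By Lemma 1(i), a path that plays $a'$ at $u$ does not revisit $u$ in the next $2L$ steps. So the return of any path starting with $(u,a')$ changes by at most $-\xi^-+\zeta\xi$. A path starting with $(u,a)$ uses $(u,a')$ at most once at times $1,\dots,2L$. Its return changes by at least $\xi^+-\gamma\xi^--\zeta\xi$.

These bounds pass to expectations and to suprema over policies. Thus $Q^*(b,u,a)-Q^*(b,u,a')$ increases by at least $(1-\gamma-2\zeta)\xi\ge(1-\gamma)\xi/2$. Integrating along transfer lines and summing over action pairs gives (3).

**Step 2: ties are sparse on all paths.** We claim that almost every $\pi_\beta$ has the following property.

> (P) On any path from any state, any $L$ consecutive states include at most $S-1$ ties with a noncyclic window.

Fix an initial window, a word, times $t_1<\dots<t_S<L$ with noncyclic windows $u^1,\dots,u^S$, and action pairs $a_i\ne a_i'$. There are finitely many such choices. Let $G_i(\pi_\beta,b)$ be the value of $a_i$ minus that of $a_i'$ at time $t_i$, when the path starts at belief $b$. It suffices to show that the closed set

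$$Z=\{\pi_\beta:\ G_1(\pi_\beta,b)=\dots=G_S(\pi_\beta,b)=0\text{ for some }b\in\Delta\}$$

is null.

By Lemma 1(i), the windows $u^i$ are distinct. Moreover, for $j\le i$, no path leads from $u^i$ to $u^j$ in $1,\dots,L$ steps. Otherwise it could continue along the fixed word and return to $u^i$ within $2L$ steps.

Consider an $S$-dimensional slice spanned by the transfers at $(u^i,a_i,a_i')$. Let $\pi_\beta,\pi_\beta'$ lie in this slice and differ by transfers of signed sizes $\xi_1,\dots,\xi_S$. The immediate rewards change $G_i$ by $\xi_i$. Bounding the later rewards gives

$$\big|G_i(\pi_\beta',b)-G_i(\pi_\beta,b)-\xi_i\big|\le2\zeta\max_{j\le i}|\xi_j|+\frac2{1-\gamma}\max_{j>i}|\xi_j|.$$

Choose $i$ to maximize $\chi^i|\xi_i|$. Each term on the right is then at most $|\xi_i|/4$. Hence, for every $b$,

$$|G_i(\pi_\beta',b)-G_i(\pi_\beta,b)|\ge\tfrac12|\xi_i|\ge\tfrac12\chi^{-S}\max_j|\xi_j|.$$

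Suppose both policies lie in $Z$, with witnesses $b$ and $b'$. The left side then equals $|G_i(\pi_\beta',b)-G_i(\pi_\beta',b')|\le C\|b-b'\|_1$. Therefore $\|\pi_\beta-\pi_\beta'\|\le C\|b-b'\|_1$.

So $Z$ meets the slice in a Lipschitz image of a subset of $\Delta$. Since $\Delta$ has dimension $S-1$, this image is null in the slice. Fubini's theorem proves the claim.

**Step 3: nearby optimal policies share a default rule.** Fix $\pi_\beta$ satisfying (P) in the interior of the ball. Since $\Delta$ is compact, there is $\eta>0$ such that (P) remains true with "tie" replaced by "state with $g\le\eta$". Choose $K\ge m$ with $\Lambda C_0\rho^K<\eta/2$. Choose a neighborhood $U$ of $\pi_\beta$ on which $Q^*$ changes uniformly by less than $\eta/2$.

For $v\in\Gamma^K$ with final window $u$, define a default action as follows. If $u$ is cyclic, take the action of its predicted letter. Otherwise take an action that is optimal at $(\tau_v(b_0),u)$ under the shift of $\pi_\beta$.

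Consider a path that is optimal under any $\pi_\beta'\in U$, from time $K$ on. At a noncyclic window, it can depart from the default only if the gap under $\pi_\beta$ is at most $\eta$. This happens at most $S-1$ times in $L$ steps. At cyclic windows it departs at most once in $L$ steps, by Lemma 1(ii). So each block of $L$ steps has at most $S$ departures. Their times and actions can be chosen in at most $(1+LA)^S$ ways.

Let $n\ge m$ be a multiple of $L$. Let $\mathcal W_n$ contain every word of length $n$ that occurs after time $K$ on such a path. Fixing the preceding $K$ letters and the list of departures determines a decision tree. Therefore, by (2),

$$\sum_{w\in\mathcal W_n}D(w)\le|\Gamma|^K(1+LA)^{Sn/L}\kappa_n\longrightarrow0.\tag{4}$$

**Step 4: conclusion.** By (3), almost every $\pi_\beta'\in U$ has no tie after any finite history from $(b_0,u_0)$. Suppose such a policy has $g_*=0$. Then for each $n$ as above, optimal paths have arbitrarily small gaps at times after $K+n$. Since $\mathcal W_n$ is finite, some $w\in\mathcal W_n$, with final window $u_w$, satisfies

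$$g(\tau_w(b_0),u_w)\le2\Lambda D(w).$$

By (3), these policies have measure at most $C\sum_{w\in\mathcal W_n}D(w)$, which tends to zero by (4). Countably many neighborhoods $U$ cover the full-measure set on which (P) holds. □

### B.3 PROOF OF THEOREM 2

Almost every $T$ satisfies Assumption 1. Put $B_a=T_a\operatorname{diag}(1-e)$ for $a\in\mathcal A_0$, and $B_a=0$ for inspections. For an action word $w$ over $\mathcal A_0$, write $B_w$ for the product and $\tau_w$ for the belief update under blank observations.

Steps 1–4 treat the *stopped problem*, which ends when a state is displayed. A plan $\omega\in\mathcal A^{\mathbb N}$ has value $b\alpha_\omega$, where

$$\alpha_\omega=\sum_{t\ge0}\gamma^tB_{\omega_0}\cdots B_{\omega_{t-1}}r_{\omega_t}.$$

Let $\bar V(b)=\max_\omega b\alpha_\omega$, and let $\bar g(b)$ be the action gap of this problem.

Let $\mathcal L_n\subseteq\mathcal A_0^n$ be the words that begin a plan optimal at some belief. If $x\omega$ is optimal at $b$ and $x$ is a word over $\mathcal A_0$, then $\omega$ is optimal at $\tau_x(b)$. So these sets are closed under taking subwords, and their sizes are submultiplicative. Define

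$$h=\lim_n\tfrac1n\log\max(1,|\mathcal L_n|)=\inf_n\tfrac1n\log\max(1,|\mathcal L_n|).$$

By compactness of $\Delta\times\mathcal A^{\mathbb N}$, the condition $w\in\mathcal L_n$ is closed in the parameters. In particular, $h$ is Borel.

**Step 1: a generic independence condition.** Almost every $(T,r)$ satisfies the following.

> (G) For every word $w$ over $\mathcal A_0$, positions $j_1<\dots<j_S$, and actions $a_l\in\mathcal A_0\setminus\{w_{j_l}\}$, the $S$ vectors $B_{w_0}\cdots B_{w_{j_l-1}}(r_{a_l}-r_{w_{j_l}})$ are linearly independent.

There are countably many determinants, each polynomial in $(T,r)$. It suffices to show that none vanishes identically.

Take all $T_a$ equal to one upper triangular stochastic matrix, chosen so that $T_a\operatorname{diag}(1-e)$ has distinct positive eigenvalues $\mu_1,\dots,\mu_S$. Take the $r_a$ to be distinct multiples of the sum of an eigenbasis. The determinant is then a nonzero multiple of the generalized Vandermonde determinant $\det(\mu_i^{j_l})$, which is nonzero.

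In Steps 2 and 3, fix a positive $T$ and rewards $r$ satisfying (G).

**Step 2: a polynomial that detects ties.** Let $N=S(S^2+1)$. A *$k$-comb* is a tuple $(w^0,\dots,w^N)$ of words over $\mathcal A_0$ of equal length, such that $w^i$ first differs from $w^0$ at position $j_i$ and

$$0\le j_1<\dots<j_N<k.$$

Write $R_w(z)=\sum_{t<|w|}z^tB_{w_0}\cdots B_{w_{t-1}}r_{w_t}$. Split $\{1,\dots,N\}$ into consecutive groups $I_1,\dots,I_S$ of size $S^2+1$. The space of $S\times S$ matrices has dimension $S^2$. For each group we can therefore fix a unit vector $(y_i)_{i\in I_l}$ with

$$\sum_{i\in I_l}y_i(B_{w^i}-B_{w^0})=0.\tag{5}$$

These vectors do not depend on $\gamma$. Associate with the comb the polynomial

$$F(z)=\det\big(P_1(z),\dots,P_S(z)\big),\qquad P_l(z)=\sum_{i\in I_l}y_i\big(R_{w^i}(z)-R_{w^0}(z)\big).$$

Let $i$ be the first index in $I_l$ with $y_i\ne0$. The lowest-order term of $P_l$ is

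$$y_iz^{j_i}B_{w^0_0}\cdots B_{w^0_{j_i-1}}\big(r_{w^i_{j_i}}-r_{w^0_{j_i}}\big).$$

By (G), $F$ has a nonzero coefficient of order below $Sk$. This holds for all unit vectors, whether or not they satisfy (5).

The coefficients of order below $Sk$ depend only on the first $Sk$ letters of each word, and continuously on the unit vectors. By compactness, the largest of them has modulus at least some $c_0(k)>0$, for $k$-combs of every length. Also $\|R_w(z)\|_\infty\le\max_a\|r_a\|_\infty/(1-|z|)$. So Lemma 2 applies to the polynomials of all $k$-combs.

Fix $\gamma_0<1$, and enlarge $\rho$ so that $\gamma_0\le\rho<1$. Let $\theta(k)$ be the exponent from Lemma 2. Choose an integer $K=K(k)$ with $A^{N+1}\rho^{\theta(k)K/2}<1$. There are at most $nA^{(N+1)n}$ combs of length at most $n$. By the Borel–Cantelli lemma, for almost every $\gamma\in(0,\gamma_0]$, every $k$, and all sufficiently large $n$,

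$$|F(\gamma)|>\rho^{K(k)n/2}\quad\text{for every $k$-comb of length at most }n.\tag{6}$$

**Step 3: zero entropy.** Suppose $\gamma$ satisfies (6) and $h>0$. Choose $k$ with $N\log(1+kA)<hk/4$, and let $K=K(k)$. For large $n$,

$$|\mathcal L_{(2K+1)n}|\big/|\mathcal L_{Kn}|^2\ge e^{hn/2}.$$

Hence there are $x,x'\in\mathcal L_{Kn}$ such that $X=\{w:xwx'\in\mathcal L_{(2K+1)n}\}$ has at least $e^{hn/2}$ elements.

Call $j$ a *branch position* of $w\in X$ if another word of $X$ first differs from $w$ at $j$. Split the $n$ positions into blocks of length at most $k$, using $\lceil n/k\rceil$ blocks. We claim that some word has $N$ branch positions in one block.

To see this, encode a word by the positions and letters at which it departs from the smallest letter that continues its prefix within $X$. Every such position is a branch position. If the claim failed, we would have $|X|\le(1+kA)^{N\lceil n/k\rceil}<e^{hn/2}$ for large $n$.

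Take such a word and $N$ words that branch from it at these positions. Remove their common prefix before the block and append it to $x$. This leaves a $k$-comb $(w^0,\dots,w^N)$ of length $n'\le n$. For each $i$, some plan $w^ix'\omega^i$ is optimal at some belief in $\tau_x(\Delta)$.

Fix $b\in\tau_x(\Delta)$ and $\alpha=\alpha_{x'\omega^0}$. By (1), all these beliefs are within $O(\rho^{Kn})$ of $b$. By discounting, every $\alpha_{x'\omega^i}$ is within $O(\rho^{Kn})$ of $\alpha$. Therefore

$$b\big(R_{w^i}(\gamma)+\gamma^{n'}B_{w^i}\alpha\big)=\bar V(b)+O(\rho^{Kn})\qquad(0\le i\le N).$$

Subtract the equation for $i=0$ and combine with the weights $y_i$. By (5), the terms containing $\alpha$ cancel exactly. So $bP_l(\gamma)=O(\rho^{Kn})$ for every $l$.

The columns $P_l(\gamma)$ are bounded and $\|b\|_1=1$, so $|F(\gamma)|=O(\rho^{Kn})$. This contradicts (6) for large $n$. Letting $\gamma_0\uparrow1$ along a sequence shows that $h=0$ for almost every $(T,r,\gamma)$.

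**Step 4: zero entropy gives a gap.** Fix $T$ and a point $(r,\gamma)$ with $h=0$. Choose $\gamma_0\in(\gamma,1)$, and again take $\rho\ge\gamma_0$. Let $\theta$ be the exponent of Lemma 2 for power series with constant term $1$ and all coefficients in $[-1,1]$. Choose $\varepsilon>0$ with $e^{3\varepsilon}\rho^{\theta/2}<1$.

Pick $n_0$ with $|\mathcal L_{n_0}|\le e^{\varepsilon n_0}$. By closedness, $\mathcal L_{n_0}$ gains no new word on some bounded open box $U$ around $(r,\gamma)$, with discounts below $\gamma_0$. Let $\mathcal L_n(U)$ be the union of the sets $\mathcal L_n$ over $U$. Cutting words into blocks of length $n_0$ gives $|\mathcal L_n(U)|\le Ce^{\varepsilon n}$.

A best plan for a given first action in $\mathcal A_0$ continues optimally. Letters after an inspection do not matter. So there is a set of at most $Ce^{\varepsilon n}$ plans that approximates every action value within $C\rho^n$, using the correct first action, for all beliefs and all parameters in $U$.

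Fix a belief $b$ and plans $\omega,\omega'$ with $\omega_0=a\ne\omega'_0$. Adding $s\mathbf 1$ to $r_a$ adds $sG(\gamma)$ to $b(\alpha_\omega-\alpha_{\omega'})$, where $G$ has constant term $1$ and coefficients in $[-1,1]$. By Lemma 2, $|G(\gamma)|>\sqrt\delta$ outside a set of measure $C\delta^{\theta/2}$. For the remaining discounts, $|b(\alpha_\omega-\alpha_{\omega'})|\le\delta$ confines $s$ to an interval of length $2\sqrt\delta$. Summing over pairs of plans gives, for any constant $C_1$ and uniformly in $b$,

$$\operatorname{Leb}\{(r,\gamma)\in U:\bar g(b)\le C_1\rho^n\}\le Ce^{2\varepsilon n}\rho^{\theta n/2}.\tag{7}$$

Call a parameter *bad* if $\inf\bar g(\tau_x(b'))=0$, where $x$ ranges over $\bigcup_{n\ge0}\mathcal L_n$ and $b'$ over $b_0$ and the vertices of $\Delta$. By (7), almost no parameter in $U$ has an exact tie at any of the countably many beliefs $\tau_x(b')$.

Any other bad parameter has arbitrarily small gaps after arbitrarily long words. Take the last $n$ letters $w$ of such a word. Then $w\in\mathcal L_n(U)$, and (1) gives $\bar g(\tau_w(b_0))\le C_1\rho^n$. By (7), these parameters have measure at most $Ce^{3\varepsilon n}\rho^{\theta n/2}$, which tends to zero.

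Countably many boxes $U$ cover $\{h=0\}$. Hence the bad parameters $(T,r,\gamma)$ form a null set.

**Step 5: the original problem.** Extend $V^*$ homogeneously to nonnegative vectors, and let $v$ list its values at the vertices of $\Delta$. Then

$$Q^*(b,a)=b\tilde r_a+\gamma V^*(bB_a),\qquad\tilde r_a=r_a+\gamma(T_a-B_a)v.$$

This is the Bellman equation of the stopped problem with rewards $\tilde r$, so the two problems have the same action values. Every belief in $\mathcal R$ is reached from $b_0$ or a vertex by an optimal word with blank observations. Thus $g_*=0$ implies that $\tilde r$ is bad.

Let $\bar v(\tilde r)$ list the stopped values at the vertices. Then $r=\Psi(\tilde r)$, where

$$\Psi(\tilde r)_a=\tilde r_a-\gamma(T_a-B_a)\bar v(\tilde r).$$

The map $\Psi:\mathbb R^{SA}\to\mathbb R^{SA}$ is Lipschitz, so it sends null sets to null sets. For almost every $(T,\gamma)$ the bad $\tilde r$ form a null set, and hence so do the rewards with $g_*=0$.

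In an unobservable MDP with $g_*>0$, Proposition 1 makes the unique optimal action a function of the previous $n$ actions. The action sequence is therefore eventually periodic. □

### B.4 PROOF OF PROPOSITION 2

For $s>0$, adding $s\mathbf 1$ to $r_a$ raises $Q^*(b,a)$ by at least $s$. It raises $Q^*(b,a')$ by at most $s\gamma/(1-\gamma)<s$ for $a'\ne a$. This gives (3) on bounded sets of rewards.

On each such line of rewards, the two values are equal at exactly one point $s(b)$, and $s(b)$ is Lipschitz in $b$. Here $\Delta$ is an interval. By Banach's indicatrix theorem, a Lipschitz function on an interval takes almost every value finitely often. So almost every reward has a finite number $N$ of tied beliefs.

By (1), each nonempty word has only one fixed belief. By (3), almost every reward has no tie at these countably many beliefs. A path then visits each tied belief at most once, so it contains at most $N$ ties.

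Choose $L$ with $(1+LA)^{N/L}\kappa<1$. Steps 3 and 4 of Appendix B.2 now apply to a neighborhood of the reward, with no windows and at most $N$ departures per block. □

### B.5 PROOF OF THEOREM 3

In log-odds coordinates, the binary symmetric filter applies the increasing contractions

$$\phi_\pm(x)=\phi(x)\pm\ell,\qquad\phi(x)=\log\frac{(1-q)e^x+q}{qe^x+1-q},\qquad\ell=\log\frac{1-\nu}\nu.$$

Let $\bar x$ be the fixed point of $\phi_+$, and put $I=[-\bar x,\bar x]$. Then $\phi_+(I)=[2\ell-\bar x,\bar x]$ and $\phi_-(I)=-\phi_+(I)$. These intervals are disjoint exactly when $\phi(2\ell)<\ell$, which simplifies to $q>\nu(1-\nu)$. Otherwise they cover $I$, and at equality they share only one point.

**Part (a).** After one step, all beliefs lie in a compact invariant interval on which $\log\phi'$ is Lipschitz. Contraction then bounds the ratios $\phi_w'(x)/\phi_w'(x')$ uniformly in $w$. Consequently $D(w)$ is comparable to $|\phi_w(I)|$.

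In the disjoint case, each interval $\phi_w(I)$ loses at least a fixed fraction of its length at the next level, so $\kappa<1$. At equality the intervals of each level tile $I$, so $\kappa=1$.

Now let $q\le\nu(1-\nu)$. The intervals of each level cover $I$, so the closure of the visited beliefs contains $I$ under every policy. Choose $x_*$ in the interior of $I$ that is neither a fixed point of any nonempty composition $\phi_w$ nor an image of an endpoint of $I$. Let $r_0=0$, and choose $r_1$ so that $br_1$ changes sign at $x_*$.

Given $m$, write $x_*=\phi_w(x_0)$ with $|w|=m$ and $x_0$ interior to $I$. None of the first $m$ points of this orbit equals $x_*$. Take a closed interval $J\subset I$ around $x_0$ whose images at times $0,\dots,m-1$ avoid $x_*$.

For behavior policies close enough to uniform, $Q^*(b,u,1)-Q^*(b,u,0)$ is uniformly close to $br_1$. The optimal action is then constant on each of these $m$ intervals. So every optimal path that enters $J$ and then observes $w$ ends with the same window $u$.

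For this window, the action-value difference is continuous and changes sign on $\phi_w(J)$. The endpoints of these paths are dense in $\phi_w(J)$. Hence $g_*=0$.

**Part (b).** Start from $q=1/20$, $r_0=0$, any discount, and $r_1$ such that $br_1$ has the sign of $x$. In the coordinate $y=x/\ell$, the updates converge to $0.9y\pm1$ on compact sets as $\ell\to0$. Fix a small $\ell$ and the initial belief $y_0=6$.

Let $\psi_\pm$ be the updates under action 1 in a nearby POMDP. By continuity, the following hold throughout a small open neighborhood in all parameters.

- Action 1 is uniquely optimal for $y\ge0.05$, and action 0 is uniquely optimal at $y=-0.05$.
- $V^*$ is not affine in the belief on $[-0.05,0.05]$.
- The maps $\psi_\pm$ are increasing, and every $y\in[-0.05,5]$ has a preimage in $(1,5)$.
- A point of $[1,2]$ has a preimage in $(2,3.4)$. A point of $[2,3.4]$ has both preimages in $(1,5)$. A point $y\in[3.4,5]$ has a preimage in $(1,y)$.

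The last two items follow by evaluating the limiting inverses $(y\mp1)/0.9$.

For $y\in[-0.05,5]$, take a backward orbit of length $n$ in $(1,5)$, and apply its observations starting from $y_0>5$. By monotonicity the resulting path stays above that orbit, so it is optimal and uses only action 1. It ends within $O(\rho^n)$ of $y$. Thus the closure of $\mathcal R$ contains $[-0.05,5]$. This interval contains a tie, so $g_*=0$.

Suppose a finite-state controller is optimal. Each node has a value that is linear in the belief and at most $V^*$. Some node attains $V^*$ at the end of each path above, since these paths have positive probability. So $V^*$ is a maximum of finitely many linear functions on $[-0.05,5]$. It has finitely many kinks there, including at least one in $(-0.05,0.05)$.

On $(1,5)$ we have $V^*(b)=br_1+\gamma\sum_oV^*(bM_{1,o})$, with $V^*$ extended homogeneously. The terms are convex, so their kinks cannot cancel. Every preimage in $(1,5)$ of a kink is therefore a kink.

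We obtain a finite nonempty subset of $(1,5)$ that is closed under taking preimages in $(1,5)$. Let $Y$ be a minimal such set. By minimality, every point of $Y$ is an iterated preimage of every point of $Y$. The smallest point of $Y$ is below $3.4$, so either it or one of its preimages lies in $[2,3.4]$. That point has both preimages in $Y$. It is therefore fixed by two compositions $\psi_w$ and $\psi_{w'}$ whose last observations differ.

The fixed belief of a word is its normalized Perron vector. This vector is real analytic on the connected set of positive transition and sensor parameters. The fixed beliefs of $w$ and $w'$ differ in a symmetric model with $q>\nu(1-\nu)$, where they lie in the disjoint intervals $\phi_+(I)$ and $\phi_-(I)$. They therefore coincide only on a null set of parameters. There are countably many pairs $(w,w')$, which completes the proof. □
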